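\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\B}{\mathbb B}
\newcommand{\Nb}{\mathcal N}
\newcommand{\Sf}{\mathfrak S}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{abstract}
We study when controller synthesis for an interconnected system can avoid all computation on the composed system. The networks are discrete-time, with bounded disturbances, hard constraints and noisy partial measurements. \emph{Regular} components are linear, have convex data, and carry safety, persistence and recurrence requirements. The remaining, \emph{exceptional}, components may have arbitrary Lipschitz dynamics and $\omega$-regular specifications. For a margin $\eps$, we construct finite games on overlapping clusters. If one game is lost, no controller, even a centralized one, enforces the specification on the $\eps$-perturbed network. If all are won, their strategies combine into a finite-state distributed controller for the given network. No stability or small-gain condition is assumed.

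On bounded-degree graphs that exclude a fixed minor or have subexponential growth, the cost is linear in the number of components, with a very large constant. This holds for fixed $\eps$ and uniformly bounded component descriptions, when the exceptional components form groups of bounded size separated by order $1/\eps$ links. On planar graphs, the order $1/\eps$ is optimal for the communication range and, unless $\mathrm P=\mathrm{NP}$, for the separation. The problem becomes NP-hard if regular components may carry reachability requirements, and coNP-hard on general bounded-degree graphs.
\end{abstract}

\title[Robustly Complete Bottom-up Synthesis]{Robustly Complete Bottom-up Synthesis for Linear Networks with Sparse Nonlinear Components: A local game approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Symbolic control reduces synthesis for a dynamical system to a finite game \cite{Tab09}. The reduction can be made \emph{robustly complete}: it produces a controller whenever a slightly perturbed system admits one \cite{Liu17}. For a network of $N$ components, however, the game has size exponential in $N$. Compositional methods usually avoid this cost by assuming weak coupling, or by treating the neighbours of a component as disturbances. They can then fail on networks whose components have to cooperate.

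Saoud, Jagtap, Zamani and Girard \cite{SJZG20} take a different route. They compose abstractions approximately, allowing a tolerance on each link. They also prune each component by a local safety game in which the \emph{controller} chooses the internal inputs. This bottom-up scheme loses no solution and needs no small-gain condition. Its last step is still a game on the product of all components, and specifications other than safety are left as future work.

This paper shows that, for a large class of networks, the tolerance on the links makes the last step unnecessary. Consider a chain in which neighbouring inputs are required to agree. If the requirement can be met under perturbations of size $\eps$, it must tolerate a disagreement of that order on each link. Along $1/\eps$ linear components these tolerances add up, and two unrelated strategies can be interpolated. The difficulty is to sustain this interpolation forever, when the dynamics are unstable and the state is not known.

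The contributions fall into three parts. First, we define local games that are all won if the $\eps$-perturbed network has a controller (Theorem~\ref{thm:nec}), and whose winning strategies combine into a distributed controller for the given network (Theorem~\ref{thm:suf}). These results hold on every graph, for Lipschitz components with bounded constraint and uncertainty sets.

Second, we show when these games are small. Call a component regular if it is linear, has convex data, and has only safety, persistence and recurrence requirements. Group the other components into islands, by linking those within a distance of order $1/\eps$. Fix $\eps$, a bound on the islands, and bounds on the description of a component. Then synthesis takes $O(N)$ operations on bounded-degree graphs that exclude a fixed minor or have subexponential growth (Theorem~\ref{thm:main}). This covers trees and planar networks of bounded degree, and grids of any fixed dimension.

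Third, we show that the scale $1/\eps$ is optimal on planar graphs. We also show that the conditions on the graph and on the specifications cannot be dropped unless $\mathrm P=\mathrm{NP}$ (Section~\ref{sec:limits}).

\textbf{Related works:}
Assume-guarantee methods based on overlapping abstractions \cite{MGW17} or on local invariant sets \cite{NO15,GSB19,LZ21} treat the neighbouring states as disturbances. The linear programs of \cite{SB17} and system level synthesis \cite{WMD19} search a prescribed class of policies. In both cases, failure does not exclude the existence of some other controller. The schemes of \cite{BPRS16,SJZG20} are complete but may have to solve a global game, and the incremental design of \cite{Pol26} may have to grow to the whole network. In \cite{PPD18}, decentralized supervisors are shown to match centralized ones for incrementally stable networks and regular languages. Near-optimality of controllers of bounded range is known for unconstrained linear-quadratic state feedback \cite{SLQ22,ZM26}.

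Several ingredients below come from elsewhere. Averaging the solutions of overlapping subproblems is used for static linear programs in \cite{KMW06,FKMS07}, and convex interpolation of safe control actions goes back at least to \cite{GC86}. Our condition on the graph is a quantitative form of Yu's property~A \cite{Yu00}. Commutator estimates for slowly varying cutoffs are standard in that subject \cite{SW17}. Finite games with hidden states are handled by the classical methods of \cite{BL69,Rei84}. What is added here is a local game that is both necessary and sufficient up to a margin, and a way of combining its strategies that preserves unstable dynamics, hidden states, nonlinear components and recurrence.

To our knowledge, no earlier method of linear cost has the following features together, even when all components are regular:
\begin{itemize}
\item its failure is a certificate against all causal controllers for the perturbed network, including nonlinear, centralized and infinite-memory ones;
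\item it assumes no stability, monotonicity or weak coupling;
\item it handles hard constraints, output feedback and liveness requirements.
\end{itemize}
The result concerns scaling in $N$. The dependence on $\eps$ is severe, and no practical efficiency is claimed.

\section{Networks of Control Systems and Specifications}
\textbf{Notations:} We write $\|\cdot\|$ for the infinity norm, $\B$ for its closed unit ball in any dimension, $\|\cdot\|_1$ for the sum norm, and $a_+=\max\{a,0\}$. The interconnection is an undirected graph $G$ on $I=\{1,\dots,N\}$ with distance $d$; directions of links are ignored. For $K\subseteq I$, let $\Nb_r(K)=\{i\mid d(i,K)\le r\}$ and $\Nb(K)=\Nb_1(K)$. In particular $i\in\Nb(i)$. A set or vector without its component index denotes the product over $I$.

For $\mu\ge0$, the network $S_\mu$ has finite-dimensional states, inputs and measurements satisfying $x_i(0)\in X_i^0$, $u_i(t)\in U_i$ and
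\begin{equation}\label{eq:net}
\begin{aligned}
x_i(t+1)&\in f_i(x(t),u_i(t))+W_i+\mu\B,\\
y_i(t)&\in H_i(x_i(t))+V_i+\mu\B.
\end{aligned}
\end{equation}
The map $f_i$ depends on $x$ only through $(x_j)_{j\in\Nb(i)}$. The given network is $S_0$, and $S_\eps$ is its perturbed version.

The specification is a product $\Phi=\prod_i\Phi_i$, where $\Phi_i$ is a set of sequences with values in a safe set $\Sf_i$. Each $\Phi_i$ is $\omega$-regular: it is recognized by a B\"uchi automaton that reads the cells of a finite partition of $\Sf_i$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
There are $L,D\ge1$ such that, for every $i$:
\begin{itemize}
\item $f_i$ and $H_i$ are defined everywhere and are $L$-Lipschitz, jointly in their arguments;
\item $\emptyset\ne X_i^0\subseteq\Sf_i$, $U_i\neq\emptyset$, $0\in W_i$ and $0\in V_i$;
\item the sets $\Sf_i$, $U_i$, $H_i(0)+V_i$ and $f_i(\Sf,U_i)+W_i$ lie in $D\B$.
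\end{itemize}
\end{assumption}

\begin{definition}
A \emph{controller} is any map from finite measurement histories $y(0),\dots,y(t)$ to inputs $u(t)\in U$. It \emph{enforces} $\Phi$ on $S_\mu$ if every closed-loop state trajectory of \eqref{eq:net} belongs to $\Phi$. It is \emph{distributed with range $\varrho$} if each component has a finite memory $\sigma_i$ with a fixed initial value, and $(u_i(t),\sigma_i(t+1))$ is a function of $(\sigma_j(t),y_j(t))_{j\in\Nb_\varrho(i)}$.
\end{definition}

Thus communication over the range $\varrho$ takes place within one sampling period.

\begin{definition}\label{def:reg}
Component $i$ is \emph{regular} if:
\begin{itemize}
\item[(i)] $f_i(x,u_i)=(Ax)_i+B_iu_i$, where $(Ax)_i=\sum_{j\in\Nb(i)}A_{ij}x_j$, and $H_i$ is linear;
\item[(ii)] $X_i^0$, $U_i$, $W_i$, $V_i$ and $\Sf_i$ are convex;
\item[(iii)] $\Phi_i$ requires $x_i$ to remain in $\Sf_i$ (safety), to remain eventually in a convex set $\mathfrak P_i$ (persistence), and to visit each of finitely many arbitrary sets $\mathfrak T_{il}$ infinitely often (recurrence).
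\end{itemize}
The other components are \emph{exceptional}, and $J\subseteq I$ denotes their set.
\end{definition}

An exceptional component may, for example, be nonlinear, have a finite input set, or carry any LTL formula on its own state.

\begin{remark}
If each internal input may differ by $\delta$ from the neighbouring state, as in the approximate composition of \cite{SJZG20}, the resulting trajectories are trajectories of $S_{L\delta}$. To obtain a controller that itself tolerates a perturbation $\mu$, apply the results below with $W_i+\mu\B$ and $V_i+\mu\B$ in place of $W_i$ and $V_i$.
\end{remark}

\section{Clusters and Local Games}
Fix a margin $\eps\in(0,1]$. Define a length scale and a grid step by
\begin{equation}\label{eq:par}
h=\lceil 60LD/\eps\rceil,\qquad \eta=\eps/(60L^2).
\end{equation}
Link two exceptional components when their distance is at most $6h$. The connected classes so obtained are the \emph{islands}. Let $k$ be the largest cardinality of an island, with $k=0$ if $J=\emptyset$.

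\begin{definition}
Let $R\ge h$ be an integer. An \emph{$(h,R)$-partition of unity} assigns to each $i\in I$ a probability vector $\pi(i)=(\pi_a(i))_{a\in I}$ supported in $\Nb_R(i)$, in such a way that $\|\pi(i)-\pi(j)\|_1\le1/h$ for adjacent $i,j$.
\end{definition}

Every graph has one for large $R$: take $\pi$ constant on each connected component. Section~\ref{sec:alg} gives conditions under which $R$ is independent of $N$. Fix such an $R$. There is one \emph{cluster} for each vertex $a$ and one for each island $P$:
\[
K_a=\Nb_R(a)\setminus\Nb_h(J),\qquad K_P=\Nb_{3h}(P).
\]
The index $\alpha$ ranges over both kinds. By construction, for $i\in J$ and any $\alpha$,
\begin{equation}\label{eq:sep}
\Nb(i)\subseteq K_\alpha\ \text{ if $\alpha$ is the island of $i$},\qquad d(i,K_\alpha)>h\ \text{ otherwise}.
\end{equation}

Let $[v]$ be the vector $v$ with each coordinate rounded towards zero to $\eta\mathbb Z$. Let $\Lambda(r)$ be the finite set of grid vectors of norm at most $r$. Choose finite sets $\hat U_i\subseteq U_i$ with $U_i\subseteq\hat U_i+\eta\B$.

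The controller of a cluster does not drive the regular components directly. It is told the forcing $g$ that they receive, and it proposes inputs $\hat u$ of its own. It also maintains an \emph{offset} $\xi$, such that $x+\xi$ is the state its proposals would have produced. By linearity, the offset can be computed without knowing $x$.

\begin{definition}\label{def:game}
Let $K$ be a cluster and $\Omega=\Nb_{h-1}(K)$. Round $t=0,1,\dots$ of the game $\Gamma(K)$ has three moves:
\begin{itemize}
\item the environment announces $\hat y_i(t)\in\Lambda(2LD)$ for $i\in\Omega$;
\item the controller announces $\xi_j(t)\in\Lambda(2D)$ for $j\in\Nb(K)$, and $\hat u_i(t)\in\hat U_i$ for $i\in K$;
\item the environment announces $g_i(t)\in\Lambda(2LD)$ for $i\in\Omega\setminus J$.
\end{itemize}
An \emph{explanation} of a play, of horizon $\tau\le\infty$, is a sequence $\hat x_j(t)\in\Lambda(D)$, for $j\in\Nb_h(K)$ and $t\le\tau$. It must satisfy the following for all $i\in\Omega$, at all times within the horizon:
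\begin{itemize}
\item[(E1)] $\hat x_i(0)\in X_i^0+\eta\B$ and $\hat y_i(t)\in H_i(\hat x_i(t))+V_i+\frac\eps2\B$;
\item[(E2)] if $i\notin J$, then $\hat x_i(t+1)\in(A\hat x(t))_i+g_i(t)+W_i+\frac\eps2\B$;
\item[(E3)] if $i\in J$, then $\hat x_i(t+1)\in f_i(\hat x(t)+\xi(t),\hat u_i(t))+W_i+\frac\eps2\B$.
\end{itemize}
A \emph{shadow} at $i\in K$ is a sequence $\zeta(t)$, $t\le\tau$, with $\zeta(0)\in X_i^0$ and
\[
\zeta(t)\in Z_i(t):=\hat x_i(t)+\xi_i(t)+4L\eta\B .
\]
The controller wins the play if, for every explanation and every $i\in K$, the following hold within the horizon:
\begin{itemize}
\item[(O1)] if $i\in J$, then $\xi_i(t)=0$; if $i\notin J$, then $\xi_i(0)=0$ and
\[
\|\xi_i(t+1)-f_i(\xi(t),\hat u_i(t))+g_i(t)\|\le2L\eta;
\]
\item[(O2)] every shadow at $i$ stays in $\Sf_i$, and belongs to $\Phi_i$ if $\tau=\infty$.
\end{itemize}
The game is \emph{won} if the controller has a winning strategy. A game with $K=\emptyset$ is won.
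\end{definition}

Condition (E3) is meaningful by \eqref{eq:sep}. Note that each player owns a boundary. The hidden state at distance $h$ from $K$ is adversarial, as in assume-guarantee reasoning. The offset at distance one from $K$ is chosen freely by the controller, like the internal inputs in \cite{SJZG20}.

\begin{lemma}\label{lem:finite}
The winning condition of $\Gamma(K)$ is $\omega$-regular. If the game is won, there are a finite-memory winning strategy and an integer $T$ with the following property. Take a play of this strategy, an infinite explanation, a regular $i\in K$ and a target $\mathfrak T_{il}$. Then any $T+1$ consecutive positive times include one at which $Z_i(t)\subseteq\mathfrak T_{il}$.
\end{lemma}

\begin{proof}
Add the complement of $\Sf_i$ as a cell to the partition defining $\Phi_i$. The cell sequences of shadows are exactly those whose $t$-th cell meets $Z_i(t)$, and whose initial cell meets $Z_i(0)\cap X_i^0$. A B\"uchi automaton can therefore recognize the losing plays, by guessing $i$, an explanation, a cell sequence and a violation of (O1) or (O2). Hence the winning condition is $\omega$-regular.

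By the B\"uchi--Landweber theorem \cite{BL69}, the winner of a game with finite alphabets and an $\omega$-regular condition has a finite-memory winning strategy, and both can be computed from an automaton for the condition. Fix such a strategy. Let $T$ be the number of possible pairs formed by its memory at the start of a round and a value of $\hat x(t)$.

Suppose that $Z_i(t)\not\subseteq\mathfrak T_{il}$ at $T+1$ consecutive positive times. Two of them, $t_1<t_2$, carry the same pair. Repeat forever the environment's moves and the values of $\hat x$ on $[t_1,t_2)$. This gives a play of the strategy, with an infinite explanation, in which $Z_i(t)\not\subseteq\mathfrak T_{il}$ for all $t\ge t_1$. Moreover, $Z_i(0)$ meets $X_i^0$ by (E1) and (O1). So some shadow avoids $\mathfrak T_{il}$ from $t_1$ on, contradicting (O2).
\end{proof}

\section{Compositionality Results}
We first show that the local games lose no robust solution.

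\begin{theorem}\label{thm:nec}
If some controller enforces $\Phi$ on $S_\eps$, then every game $\Gamma(K_\alpha)$ is won.
\end{theorem}

\begin{proof}
Let $Q$ be such a controller and let $K$ be a nonempty cluster. Put $\chi_i=(1-d(i,K)/h)_+$. This function equals one on $K$, is positive exactly on $\Omega$, and changes by at most $1/h$ along an edge. By \eqref{eq:sep}, it equals one on $\Nb(i)$ for $i\in J\cap K$, and vanishes on $\Nb(i)$ for $i\in J\setminus K$. Below, any term multiplied by $\chi_i=0$ is read as zero.

\emph{The strategy.} Fix $\bar x\in X^0$. The strategy stores a real vector $p(t)$ indexed by the whole network, and computes $\tilde u(t)=Q(\tilde y(0),\dots,\tilde y(t))$. For $i\in J\cap K$, it sets $p_i(t)=0$ and $\tilde y_i(t)=\hat y_i(t)$. For all other $i$, it sets
\begin{gather*}
p_i(0)=(1-\chi_i)\bar x_i,\qquad \tilde y_i(t)=\chi_i\hat y_i(t)+H_i(p_i(t)),\\
p_i(t+1)=f_i(p(t),\tilde u_i(t))-\chi_ig_i(t).
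\end{gather*}
It announces a point $\hat u_i(t)\in\hat U_i$ within $\eta$ of $\tilde u_i(t)$. It announces $\xi_j(t)=[p_j(t)]$ if $\|p_j(t)\|\le2D$, and $\xi_j(t)=0$ otherwise.

\emph{A virtual trajectory.} Let $\hat x$ be an explanation of horizon $\tau$. Obtain $x$ from $\hat x$ by moving each $\hat x_i(0)$, $i\in\Omega$, into $X_i^0$ by at most $\eta$, and by setting $x_j=0$ outside $\Nb_h(K)$. Then $\|x(t)\|\le D$. Define
\[
z_i(t)=\chi_ix_i(t)+p_i(t),\qquad \nu=\eps/2+2L\eta+LD/h\le\eps .
\]
We have $z(0)\in X^0$, by convexity at regular components and because $\chi_i\in\{0,1\}$ at exceptional ones. We claim that, within the horizon, $\|p(t)\|\le2D$ and
\begin{equation}\label{eq:virt}
\begin{aligned}
z_i(t+1)&\in f_i(z(t),\tilde u_i(t))+W_i+\nu\B,\\
\tilde y_i(t)&\in H_i(z_i(t))+V_i+\nu\B
\end{aligned}
\end{equation}
for all $i\in I$. For regular $i$, linearity gives
\begin{align*}
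z_i(t+1)-f_i(z(t),\tilde u_i(t))&=\chi_i\big(x_i(t+1)-(Ax(t))_i-g_i(t)\big)\\
&\qquad+\sum_{j\in\Nb(i)}A_{ij}(\chi_i-\chi_j)x_j(t),\\
\tilde y_i(t)-H_i(z_i(t))&=\chi_i\big(\hat y_i(t)-H_i(x_i(t))\big).
\end{align*}
The sum has norm at most $LD/h$. Also $\chi_iW_i\subseteq W_i$ and $\chi_iV_i\subseteq V_i$, since these sets are convex and contain zero. Thus (E1) and (E2) give \eqref{eq:virt}; the change at time zero costs at most $L\eta$.

For $i\in J\setminus K$, we have $z=p$ on $\Nb(i)$, so \eqref{eq:virt} holds with zero disturbance. For $i\in J\cap K$, we have $z_i=x_i$, and the second inclusion follows from (E1). If $\|p(t)\|\le2D$, then $z(t)$ is within $2\eta$ of $\hat x(t)+\xi(t)$ on $\Nb(i)$, and the first inclusion follows from (E3).

It remains to bound $p$, which we do by induction. Suppose the bound holds before time $t$. Then \eqref{eq:virt} shows that $z(0),\dots,z(t)$ is an initial segment of a closed-loop trajectory of $S_\eps$ under $Q$. Hence $z(t)\in\Sf$, and $\|p(t)\|\le\|z(t)\|+\|x(t)\|\le2D$. This proves the claim.

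\emph{The winning condition.} Since $\chi=1$ on $K$, the vector $p$ and the input $\tilde u$ satisfy (O1) with zero error. Rounding adds at most $\eta+L\eta\le2L\eta$.

Let $\zeta$ be a shadow at $i\in K$, and let $z'$ be $z$ with its $i$-th component replaced by $\zeta$. Then $z'(0)\in X^0$ and $\|z'(t)-z(t)\|\le6L\eta$. So $z'$ satisfies \eqref{eq:virt} with the same $\tilde y$ and $\tilde u$, and with $\nu$ replaced by
\[
\nu+6L(1+L)\eta\le\eps/2+14L^2\eta+LD/h\le3\eps/4 .
\]
Therefore $z'$ is a closed-loop trajectory of $S_\eps$ under $Q$, or an initial segment of one. This gives (O2).
\end{proof}

For the converse we average the local strategies. Fixed weights would destroy recurrence, because different strategies visit a target at different times. The next lemma provides weights that move slowly, and periodically hand each component over to a single strategy.

\begin{lemma}\label{lem:weights}
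Suppose that $G$ has an $(h,R)$-partition of unity. For every $T\ge1$ there are probability vectors $\varphi(i,t)=(\varphi_\alpha(i,t))_\alpha$, with a common period in $t$, such that:
\begin{itemize}
\item[(P1)] $\varphi_\alpha(i,t)>0$ implies $i\in K_\alpha$;
\item[(P2)] $\varphi_P(j,t)=1$ for every island $P$, every $j\in\Nb(P)$ and every $t$;
\item[(P3)] $\|\varphi(i,t+1)-\varphi(j,t)\|_1\le9/h$ whenever $j\in\Nb(i)$;
\item[(P4)] for each $i$ there is $\alpha$ such that $\varphi_\alpha(i,t)=1$ at $T+1$ consecutive times in every period.
\end{itemize}
\end{lemma}

\begin{proof}
Choose greedily a colouring $c:I\to\{1,\dots,q\}$ in which distinct vertices at distance at most $2h$ have different colours. Then $q\le\max_i|\Nb_{2h}(i)|$. Divide time into slots of length $2h+T$, assigned cyclically to $0,1,\dots,q$. Let $\lambda_s$ vanish outside the slots assigned to $s$. In each of these slots, it rises linearly from $0$ to $1$ in $h$ steps, stays at $1$ for $T$ steps, and returns linearly to $0$ in $h$ steps. Distinct functions $\lambda_s$ are never positive at equal or consecutive times.

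For a vertex $a$ and an island $P$, put
\begin{align*}
\theta_a(i,t)&=\big(\lambda_{c(a)}(t)-d(i,a)/h\big)_+,\\
\theta_P(i,t)&=\min\big\{1,\big(2+\lambda_0(t)-d(i,P)/h\big)_+\big\}.
\end{align*}
Consider two points $(j,t)$ and $(i,t+1)$ with $j\in\Nb(i)$. At most one function $\theta_a$ is nonzero somewhere on this pair: two such vertices would have the same colour and be at distance less than $2h$. Likewise at most one $\theta_P$ is nonzero there, since islands are more than $6h$ apart. Each of these functions changes by at most $2/h$ between the two points.

Let $e_\alpha$ be the unit vectors. Omitting the argument $(i,t)$, define
\[
\psi=\Big(1-\sum_a\theta_a\Big)\pi(i)+\sum_a\theta_ae_a,\qquad
\varphi=\Big(1-\sum_P\theta_P\Big)\psi+\sum_P\theta_Pe_P .
\]
For probability vectors $v,v',e$ and $\theta,\theta'\in[0,1]$, we have
\[
\|(1-\theta)v+\theta e-(1-\theta')v'-\theta'e\|_1\le\|v-v'\|_1+2|\theta-\theta'|.
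\]
Two applications give (P3), with the bound $1/h+4/h+4/h$.

The function $\theta_P$ equals one on $\Nb_h(P)$ and vanishes outside $K_P$. Also, $\psi_a(i,t)>0$ implies $d(i,a)\le R$. These facts give (P1) and (P2). Finally, if $d(i,P)\le2h$ for some island $P$, then $\varphi_P(i,t)=1$ whenever $\lambda_0(t)=1$. Otherwise, whenever $\lambda_{c(i)}(t)=1$, all $\theta_P(i,t)$ vanish and $\varphi_i(i,t)=1$. This gives (P4).
\end{proof}

\begin{theorem}\label{thm:suf}
Suppose that $G$ has an $(h,R)$-partition of unity and that every game $\Gamma(K_\alpha)$ is won. Then $\Phi$ is enforced on $S_0$ by a distributed controller with range $5\max\{R,6kh\}$.
\end{theorem}

\begin{proof}
\emph{The controller.} Take the strategies of Lemma~\ref{lem:finite}, a common value of $T$, and the weights of Lemma~\ref{lem:weights}. All games are played in parallel. At time $t$, each strategy receives $\hat y_i(t)=[y_i(t)]$, with zero substituted for a value outside the alphabet. It returns $\xi^\alpha(t)$ and $\hat u^\alpha(t)$. We set
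\begin{align}
u_i(t)&=\sum_\alpha\varphi_\alpha(i,t+1)\,\hat u_i^\alpha(t), &&i\in I,\label{eq:u}\\
g_i(t)&=\Big[\sum_\alpha\varphi_\alpha(i,t+1)\,f_i(\xi^\alpha(t),\hat u_i^\alpha(t))\Big], &&i\notin J.\label{eq:g}
\end{align}
The input $u(t)$ is applied to the network, and $g(t)$ is announced to the strategies. Terms with zero weight are omitted, and the others are defined by (P1). We have $u_i(t)\in U_i$, by convexity or by (P2). We also have $g_i(t)\in\Lambda(2LD)$, by linearity.

Consider a closed-loop trajectory $x$, and put
\[
\hat x=[x],\qquad m_i(t)=\sum_\alpha\varphi_\alpha(i,t)\,\xi_i^\alpha(t).
\]
We prove by induction on $t$ that $\|x(s)\|\le D$ for $s\le t$, and that $\hat x$ restricts to an explanation of horizon $t$ in every game. Whenever $\|x(s)\|\le D$, we have $\|y(s)\|\le2LD$. The measurement inclusion in (E1) then holds with error at most $\eta+L\eta\le\eps/2$. This settles $t=0$. Assume now that the statement holds at time $t$.

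\emph{The offsets average to almost zero.} We have
\begin{equation}\label{eq:m}
\|m_i(s)\|\le3L\eta\qquad(s\le t).
\end{equation}
Indeed, $m_i(s)=0$ by (O1) if $s=0$ or $i\in J$. Otherwise, average the inequality in (O1) at time $s-1$ with the weights $\varphi_\alpha(i,s)$. By \eqref{eq:g}, the average of the terms $f_i$ is within $\eta$ of $g_i(s-1)$, which gives \eqref{eq:m}.

\emph{The state is safe.} For $i\in K_\alpha$, define $\zeta_i^\alpha=x_i+\xi_i^\alpha-m_i$. It starts at $x_i(0)$, and by \eqref{eq:m} it is a shadow at $i$ in $\Gamma(K_\alpha)$. Moreover,
\begin{equation}\label{eq:mix}
x_i(s)=\sum_\alpha\varphi_\alpha(i,s)\,\zeta_i^\alpha(s).
\end{equation}
Each shadow lies in $\Sf_i$ by (O2). This set is convex if $i\notin J$, and the sum has a single term if $i\in J$. Hence $x(t)\in\Sf$, and Assumption~\ref{ass} gives $\|x(t+1)\|\le D$.

\emph{The explanation extends.} Write $x_i(t+1)=f_i(x(t),u_i(t))+w_i$ with $w_i\in W_i$. Let $i\notin J$, and for $j\in\Nb(i)$ put $v_j=\sum_\alpha\varphi_\alpha(i,t+1)\xi_j^\alpha(t)$. By (P3) and \eqref{eq:m},
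\[
\|v_j\|\le\|m_j(t)\|+2D\,\|\varphi(i,t+1)-\varphi(j,t)\|_1\le3L\eta+18D/h .
\]
By \eqref{eq:u} and \eqref{eq:g}, $g_i(t)$ is within $\eta$ of $(Av)_i+B_iu_i(t)$. Therefore
\begin{align*}
\|\hat x_i(t+1)-(A\hat x(t))_i-g_i(t)-w_i\|&\le2\eta+L\eta+L(3L\eta+18D/h)\\
&\le6L^2\eta+18LD/h<\eps/2,
\end{align*}
which is (E2).

Now let $i$ belong to an island $P$. By \eqref{eq:sep}, condition (E3) at $i$ occurs only in $\Gamma(K_P)$. By (P2), $u_i(t)=\hat u_i^P(t)$ and $\xi_j^P(t)=m_j(t)$ for $j\in\Nb(i)$. Hence
\[
\|\hat x_i(t+1)-f_i(\hat x(t)+\xi^P(t),\hat u_i^P(t))-w_i\|\le\eta+L(\eta+3L\eta)<\eps/2,
\]
which is (E3). The induction is complete.

\emph{The full specification holds.} The sequence $\hat x$ is an infinite explanation in every game, so every $\zeta_i^\alpha$ belongs to $\Phi_i$. If $i$ lies in an island $P$, then $x_i=\zeta_i^P\in\Phi_i$.

Let $i$ be regular. The finitely many sequences $\zeta_i^\alpha$ all remain eventually in the convex set $\mathfrak P_i$. By \eqref{eq:mix}, so does $x_i$. By (P4), in every period $x_i$ coincides with one shadow $\zeta_i^\alpha$ at $T+1$ consecutive times. Lemma~\ref{lem:finite} then shows that $x_i$ visits every $\mathfrak T_{il}$ infinitely often. Hence $x\in\Phi$.

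\emph{The range.} Store the strategy of $K_a$ at $a$, and that of $K_P$ at some vertex of $P$. Give every vertex a counter modulo the period. With $R'=\max\{R,6kh\}$, each cluster lies within distance $R'$ of the vertex storing its strategy, and its set $\Omega$ lies within $2R'$. Thus $u_i(t)$ and $g_i(t)$ depend on memories and measurements within $3R'$ of $i$. Each memory update depends on those within $5R'$.
\end{proof}

Formula \eqref{eq:g} is the reason why no stability assumption is needed. If the strategies were told the true forcing $B_iu_i$, the mean offset $m$ would evolve under the open-loop dynamics and could diverge. They are told a slightly false forcing, which resets $m$ at every step. The discrepancy is small because the weights vary slowly, so each strategy accepts it as a disturbance.

\section{Bottom-up controller synthesis}\label{sec:alg}

\subsection{Partitions of unity}
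Call a class $\mathcal G$ of graphs \emph{admissible} if it has bounded degree and satisfies one of the following conditions:
\begin{itemize}
\item[(a)] it excludes a fixed minor;
\item[(b)] it has subexponential growth, that is, $|\Nb_r(i)|\le\kappa(r)$ throughout the class, with $\kappa(r)^{1/r}\to1$.
\end{itemize}
The following constructions are standard.

\begin{lemma}\label{lem:pou}
For an admissible class $\mathcal G$ and every $h$, there is $R$ such that each $G\in\mathcal G$ has an $(h,R)$-partition of unity, computable in $O(N)$ operations. In case (a), $R=O(h)$.
\end{lemma}

\begin{proof}
(a) The class excludes a complete bipartite graph $K_{r,r}$ as a minor, for some $r$. Repeat the following step $r$ times: in every connected piece, run a breadth-first search and delete the edges between levels $\ell$ and $\ell+1$, for all $\ell$ in one residue class modulo $\Delta$. By \cite{KPR93}, any two vertices in a final piece are at distance $O_r(\Delta)$ in $G$.

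Take $\Delta=2rh$, and choose one uniformly random residue for each step. An edge is then deleted with probability at most $1/(2h)$. Let $\pi(i)$ be the law of the smallest vertex in the final piece containing $i$. Then $\|\pi(i)-\pi(j)\|_1\le1/h$ on edges. There are only $\Delta^r$ outcomes to enumerate.

(b) Put $\beta=1/(8h)$, and choose $R\ge h$ with $\kappa(R)(1-\beta)^R\le1/2$. Let
\[
F_i(a)=\big((1-\beta)^{d(i,a)}-(1-\beta)^R\big)_+,\qquad \pi(i)=F_i/\|F_i\|_1 .
\]
Let $i,j$ be adjacent, and put $M=\max\{\|F_i\|_1,\|F_j\|_1\}\ge1/2$. The difference $|F_i(a)-F_j(a)|$ is nonzero for at most $2\kappa(R)$ vertices $a$. It is at most $\beta(F_i(a)+F_j(a)+(1-\beta)^R)$. Hence $\|F_i-F_j\|_1\le\beta(2M+1)\le4\beta M$, and
\[
\|\pi(i)-\pi(j)\|_1\le2\|F_i-F_j\|_1/M\le1/h.\qedhere
\]
\end{proof}

\subsection{Synthesis at linear cost}
We say that the components have \emph{bounded format} if their sets, maps and specification cells are semialgebraic with rational coefficients, and if a fixed constant bounds the dimensions, the number and degrees of the polynomials, and the sizes of the automata. Cost is counted in arithmetic operations and comparisons.

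\begin{theorem}\label{thm:main}
Fix an admissible class $\mathcal G$, rational numbers $L,D,\eps$, a bound on the format, and a bound on the island size $k$. There is an algorithm which, given a network on a graph of $\mathcal G$ satisfying Assumption~\ref{ass} and these bounds, uses $O(N)$ operations and returns one of the following:
\begin{itemize}
\item[(i)] a distributed controller that enforces $\Phi$ on $S_0$, whose range and memory per component are bounded independently of $N$;
\item[(ii)] a cluster whose game is lost, which certifies that no controller enforces $\Phi$ on $S_\eps$.
\end{itemize}
If $\mathcal G$ excludes a minor, the range in (i) is $O((k+1)LD/\eps)$, with a constant depending only on that minor.
\end{theorem}

\begin{proof}
Take $R$ and $\pi$ from Lemma~\ref{lem:pou}. The islands, the clusters and the colouring of Lemma~\ref{lem:weights} are found by searches in neighbourhoods of bounded size. There are at most $2N$ clusters, and each set $\Nb_h(K_\alpha)$ has bounded cardinality.

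Form $\hat U_i$ by a semialgebraic choice of one point of $U_i$ in each grid cell that meets $U_i$. The automaton of Lemma~\ref{lem:finite} is then determined by the truth values of boundedly many first-order sentences over the reals, each of bounded format. By quantifier elimination \cite{BPR06}, each is decided by boundedly many operations on the coefficients. So each game is built and solved at bounded cost, and the resulting memories and integers $T$ are bounded.

If a game is lost, Theorem~\ref{thm:nec} gives (ii). Otherwise Theorem~\ref{thm:suf} gives (i). The period of the weights is bounded, and the sums \eqref{eq:u} and \eqref{eq:g} have boundedly many terms. The controller is therefore written down in $O(N)$ operations. The bound on the range follows from $R=O(h)$ and \eqref{eq:par}.
\end{proof}

The total number of exceptional components is not restricted, and may be proportional to $N$. If $S_0$ has a controller but $S_\eps$ has none, either answer may be returned, and the answer returned is correct.

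\subsection{Randomly placed exceptional components}
For safety with measured states, the islands can be allowed to grow with $N$.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, drop the bound on $k$. Suppose that every $H_i$ is the identity, $V_i=\{0\}$, and $\Phi_i$ only requires $x_i$ to stay in $\Sf_i$. Then a distributed controller for $S_0$, or a certificate that $S_\eps$ has no controller, is found in $N2^{O(k+1)}$ operations.

Suppose further that each vertex is exceptional independently with probability at most $1/(2eb)$, where $b=\max_i|\Nb_{6h}(i)|$. Then the cost is polynomial in $N$ with probability at least $1-1/N$.
\end{corollary}

\begin{proof}
In Definition~\ref{def:game}, retain only the explanations with $\hat x=\hat y$ on $\Omega$. This makes the games easier, so Theorem~\ref{thm:nec} remains true. The safety part of the proof of Theorem~\ref{thm:suf} uses only such explanations, and works with $T=1$.

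The remaining hidden values, at distance $h$ from the cluster, enter only (E2) and are unconstrained from one time to the next. Each game is thus a perfect-information safety game. A position records the last two rounds and whether an explanation still exists. There are $2^{O(k+1)}$ positions, and such games are solved in time polynomial in that number.

The graph joining vertices at distance at most $6h$ has degree at most $b$. It therefore has at most $N(eb)^s$ connected sets of size $s$. Hence $\Pr(k\ge s)\le N2^{-s}$, and we take $s=\lceil2\log_2N\rceil$.
\end{proof}

On a square grid, for fixed $L$ and $D$, this allows a density of exceptional components of order $\eps^2$.

\section{Examples showing the limits of the approach}\label{sec:limits}
The \emph{gap problem} asks to distinguish networks for which $S_\eps$ has a controller from those for which $S_0$ has none. Theorem~\ref{thm:main} solves it under the stated hypotheses. We now show what happens when these are relaxed. All examples have linear dynamics, $H_i$ equal to the identity, and $W_i=V_i=\{0\}$. The numbers $L,D$ and the format are bounded by absolute constants.

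\subsection{Model description}
The examples are built from three elements.
\begin{itemize}
\item A \emph{variable} is a bounded input coordinate. A \emph{datum} is a state coordinate with arbitrary initial value in $[0,1]$ and nominal next value zero.
\item Each variable or datum has a \emph{register}, a state coordinate that copies it with one step of delay. Registers start at zero unless stated otherwise.
\item A \emph{test} is an inequality $\ell\le a$, where $\ell$ is a signed sum of $n$ variables or data from one neighbourhood $\Nb(i)$. It is implemented by a state coordinate of $i$ with initial value zero. Its next value is $\ell-a$ evaluated on the registers, and safety requires it to be at most $4n\eps$.
\end{itemize}
The safe sets also confine all coordinates to a fixed box, large enough that it can never be left.

In $S_\eps$, a controller can estimate a datum by clipping its measurement to $[0,1]$. Every register is then within $3\eps$ of the preceding variable or estimate. This gives the first of the following facts. The second is immediate.
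\begin{itemize}
\item[(T1)] Safety holds in $S_\eps$ if all tests are satisfied by the initial registers and, at every time, by the variables and estimates.
\item[(T2)] Safety in $S_0$ forces the variables and data to satisfy $\ell\le a+4n\eps$ at every time.
\end{itemize}
We use the fact that $3$-colourability is NP-complete for planar graphs of maximum degree four \cite{GJS76}.

\subsection{Separation and communication range}
\begin{theorem}\label{thm:scale}
Fix a rational $\eps\in(0,1/40]$, and let $r=\lfloor1/(20\eps)\rfloor$.
\begin{itemize}
\item[(i)] The gap problem is NP-hard for safety specifications on planar graphs of maximum degree four, even when exceptional components are pairwise at distance at least $r$.
\item[(ii)] There is a chain of regular components for which $S_\eps$ has a controller, but $S_0$ has no distributed controller of range less than $r$.
\end{itemize}
\end{theorem}

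\begin{proof}
(i) Take a planar graph of maximum degree four, and replace each edge by a path $v_0,\dots,v_r$. Each original vertex has as inputs the three unit vectors of $\mathbb R^3$. Each new vertex has input set $[0,1]^3$ and is regular. On every path, and for each $c\in\{1,2,3\}$, impose the tests
\[
u_{v_s,c}-u_{v_{s+1},c}\le0\quad(0\le s\le r-2),\qquad u_{v_{r-1},c}+u_{v_r,c}\le1 .
\]
Given a proper colouring, let each original vertex play its colour, and let the new vertices of each path copy $v_0$. This is safe in $S_\eps$ by (T1). Conversely, safety in $S_0$ and (T2) give $u_{v_0,c}+u_{v_r,c}\le1+8r\eps<2$. So the inputs at time zero form a proper colouring.

(ii) Take a chain $0,\dots,r$, with a datum $b$ at vertex $0$ and a variable $u_s\in[0,1]$ at each vertex $s\ge1$. Impose the tests $\pm(u_1-b)\le0$ and $\pm(u_{s+1}-u_s)\le0$. Setting all variables to the estimate of $b$ is safe in $S_\eps$. Safety in $S_0$ forces $|u_r(0)-b(0)|\le8r\eps<1/2$. Hence $u_r(0)$ must distinguish $b(0)=0$ from $b(0)=1$, and only $y_0(0)$ carries this information.
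\end{proof}

By Theorem~\ref{thm:main}, the problem in (i) has linear cost once the exceptional components are more than $6h=O(1/\eps)$ apart. So on planar networks, the passage from NP-hardness to linear cost takes place at a separation of order $1/\eps$.

\subsection{Reachability}
\begin{theorem}
Let $\eps=1/100$. The gap problem is NP-hard on planar graphs of maximum degree four, for components that are regular except for one added requirement to visit a convex set at least once.
\end{theorem}

\begin{proof}
Give each vertex of the graph a variable $u_a\in[0,1]$, and impose the test $u_a+u_{a'}\le1$ on every edge. Give each vertex also a clock coordinate, which starts at $1$ and is nominally halved at every step. The target requires the register of $u_a$ to be at least $0.9$ and the clock to be at least $0.1$.

Given a proper colouring, a vertex of colour $c\in\{1,2,3\}$ plays $1$ at time $c-1$ and $0$ otherwise. This is safe in $S_\eps$. At time $c$, the register is at least $0.99$ and the clock is at least $1/8-2\eps>0.1$.

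Conversely, in $S_0$ the target can be visited only at times $1$, $2$ and $3$. By (T2), adjacent vertices cannot visit their targets at the same time, since $1.8>1+8\eps$. The first visiting times therefore form a proper colouring.
\end{proof}

A single visit can hide a deadline. Recurrence lets the components take turns, which is what Lemma~\ref{lem:weights} exploits.

\subsection{General interconnection graphs}
\begin{theorem}
For some fixed $\eps>0$, the gap problem is coNP-hard on bounded-degree graphs, even when all components are regular and have only safety requirements.
\end{theorem}

\begin{proof}
Consider $3$-CNF formulas in which every Boolean variable occurs five times. There is a rational $\gamma\in(0,1/2)$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction $\gamma$ of the clauses \cite{Fei98}. There are also constants $d_0,c_0>0$ and polynomial-time constructible $d_0$-regular multigraphs of every order, in which each vertex set $E$ has at least $c_0\min\{|E|,|E^c|\}$ outgoing edges \cite{Din07}. We may take $c_0$ rational.

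Take the incidence graph of the formula, and add such an expander on the clauses. Represent each Boolean variable by a datum $b_v$, so that a literal has value $b_v$ or $1-b_v$. Give each clause $C$ a variable $s_C\in[0,1]$. Give each expander edge a flow variable in $[-1/c_0,1/c_0]$, owned by one endpoint. Impose the tests
\[
s_C+l(b)\le1\quad\text{for each literal $l$ of $C$},\qquad s_C+(\text{net inflow at }C)\ge\gamma .
\]
The registers of $b_v$ and $s_C$ start at $1/2$, so the initial registers satisfy all tests.

Suppose that every assignment falsifies at least a fraction $\gamma$ of the clauses. Given estimates $b'$, put $s_C=\min_{l\in C}(1-l(b'))$. The mean $\bar s$ of these values is concave in $b'$ and is at least $\gamma$ at the vertices of the cube. Hence $\bar s\ge\gamma$. For every set $E$ of clauses,
\[
\Big|\sum_{C\in E}(s_C-\bar s)\Big|\le\min\{|E|,|E^c|\}.
\]
By the max-flow min-cut theorem, some admissible flow brings every clause to the level $\bar s$. By (T1), $S_\eps$ has a controller.

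Suppose instead that the formula is satisfiable, and start $S_0$ at a satisfying assignment. By (T2), safety forces $s_C(0)\le8\eps$ for all $C$. Summing the flow tests then gives $8\eps\ge\gamma-4(d_0+1)\eps$. This is impossible for $\eps<\gamma/(4d_0+12)$.
\end{proof}

\section{Conclusion}
Up to a margin $\eps$, controller synthesis for a network reduces to independent games on clusters. On admissible graphs, the size of these games depends on the margin and on the islands of exceptional components, and not on the size of the network. This removes the global step from bottom-up synthesis, and extends the approach to output feedback, persistence and recurrence. On planar graphs, the length scale $1/\eps$ is optimal.

The main obstacle to applications is the cost of one local game, for which general automata constructions are doubly exponential in the number of components involved. It would be useful to solve these games by convex optimization on regular clusters. Another open direction is to identify nonlinear dynamics that can play the role of the regular components.

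\end{document}
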